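# Selection of Optimal Controls in the Nonlocal-to-Local Limit of the Greenshields Model with Exponential Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider final-time tracking problems for traffic-type conservation laws, with a strictly convex $C^2$ cost and a BV target. The control is the initial datum, which is bounded away from vacuum and one-sided Lipschitz. If the optimal final state contains a shock, the local problem has infinitely many minimizers. For the speed $1-u$ and the exponential kernel we prove that the nonlocal approximation picks one of them. On the domain of dependence of the observation window, all stationary points of the nonlocal problems converge, without passing to subsequences, to one explicit global minimizer of the local problem. This minimizer is the extreme opposite of the backward entropy solution. The proof uses a Hopf–Cole formula that solves the nonlocal equation exactly. For a class of general kernels and concave speeds, provided the speed is affine or the target is reachable, we also prove that the minimizers of the local problem are exactly the limits of approximately stationary points of the nonlocal ones.

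**MSC 2020:** 35L65, 49K20, 35R30.

## 1 Introduction

This paper determines which optimal controls of a conservation law can be found through its nonlocal approximation. We consider the traffic model

$$\partial_t u_H+\partial_x\big(u_H\,v(u_H*\eta_H)\big)=0,\qquad u_H(0,\cdot)=u_o,\tag{1.1}$$

with $\eta_H(x)=H^{-1}\eta(x/H)$, and its local counterpart

$$\partial_t u+\partial_x f(u)=0,\qquad u(0,\cdot)=u_o,\qquad f(u)=u\,v(u).\tag{1.2}$$

For decreasing speeds and suitable downstream kernels, $u_H$ tends to the entropy solution $u$ as $H\to0^+$; see [3, 5, 16]. We are interested in minimizing

$$\mathcal G_H(u_o)=\mathcal J(u_H(T)),\qquad \mathcal G(u_o)=\mathcal J(u(T)),\qquad \mathcal J(u)=\int_0^1\Phi(u-u_d)\,dx$$

over the set

$$\mathcal U_{ad}=\{u_o:\ \underline u\le u_o\le\overline u,\ \ \xi\mapsto u_o(\xi)+L\xi\ \text{ is nondecreasing}\},$$

where $0<\underline u<\overline u$ and $L,T>0$.

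Because of shocks, the control-to-state map of (1.2) is not differentiable in $L^1$, and a special calculus is needed [1, 22]. The map of (1.1) is differentiable for smooth kernels and data [6]. It was therefore suggested in [3] to approach local control problems through nonlocal ones. Friedrich, Herty and Nocita [12] proved by $\Gamma$-convergence that global minimizers of $\mathcal G_H$ converge, up to a subsequence, to minimizers of $\mathcal G$. The set $\mathcal U_{ad}$ is the closure of one of their admissible sets. For the exponential kernel, Keimer, Pflug and Rodestock [17] extended this convergence to problems in which the speed is also a control.

These results leave two questions open. First, $\mathcal G_H$ need not be convex, so optimality conditions only identify stationary points, and $\Gamma$-convergence says nothing about those. Second, the set of minimizers of $\mathcal G$ can be very large, so the limit is not identified.

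**Example 1.1.** Let $v(u)=1-u$, $T=L=1$ and $[\underline u,\overline u]=[0.1,0.9]$. Let $u_d=0.4$ for $x<0.5$ and $u_d=0.6$ for $x>0.5$. Consider admissible controls that agree with this step outside $[0.3,0.7]$. The step itself reaches the target. So does the compression wave $u_o^\flat(\xi)=\frac14+\frac\xi2$, obtained by solving (1.2) backward. So does every such control with
$$\int_{0.3}^\xi u_o\le\int_{0.3}^\xi u_o^\flat\quad\text{on }[0.3,0.7],\qquad\text{with equality at }\xi=0.7 .$$
For the exponential kernel, Theorem 4.5 shows that the minimizers of $\mathcal G_H$ approach neither the step nor the compression wave. They converge to
$$u_o^\sharp(\xi)=\begin{cases}0.7-\xi,&0.3<\xi<0.5,\\ 1.3-\xi,&0.5<\xi<0.7,\end{cases}$$
whose jump is three times that of the target.

The set of initial data that produce a given profile is described in [7, 9, 18]. Those works concern the local equation and do not determine which element a nonlocal approximation selects.

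Our first result, Theorem 3.6, holds for all speeds and kernels in the class of [5], provided that $v$ is affine or $u_d$ is reachable. It states that a control minimizes $\mathcal G$ globally if and only if it is a limit of $\varepsilon$-stationary points of $\mathcal G_H$ with $H,\varepsilon\to0$. Thus the nonlocal first-order condition becomes necessary and sufficient in the limit. Nothing is assumed on the number or structure of the shocks.

Our main result, Theorem 4.5, concerns $v(u)=1-u$ and the exponential kernel. For every BV target, reachable or not, all exact stationary points of $\mathcal G_H$ converge to one explicit control $u_o^\sharp$ on the domain of dependence of $[0,1]$. Behind each shock, $u_o^\sharp$ has the smallest primitive among the optimal controls, while the backward entropy solution has the largest. The table summarizes the situation.

| Controls for $\mathcal G_H$ | Limits as $H\to0^+$ | Additional assumption |
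|---|---|---|
| global minimizers [12] | some minimizers of $\mathcal G$ | none |
| $\varepsilon$-stationary points, $\varepsilon\to0$ | exactly the minimizers of $\mathcal G$ | $v$ affine or $u_d$ reachable |
| stationary points | only $u_o^\sharp$, on the domain of dependence | $v=1-u$, exponential kernel |

The selection is decided by sensitivities that can be exponentially small in $1/H$. We reach them through Theorem 4.1, which linearizes (1.1) exactly for this speed and kernel.

Several ideas come from earlier work. The linearizing substitution is the one Thomas [21] found for ion exchange. We apply it to the Lagrangian form of (1.1), whose relaxation structure was observed in [2], and we are not aware of an earlier use of it for this model. The Hamilton–Jacobi form of (1.1) is exploited in [16]. The barrier in Lemma 3.2 is inspired by Evans' adjoint method [10]. Lemma 4.4 is an approximate form of the variation-diminishing property of totally positive kernels [14]. That the inner structure of a shock matters for adjoint states is known from numerical schemes [13].

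## 2 Background on nonlocal and local conservation laws

The following hypotheses are in force throughout.

**(v)** $v\in C^2(\mathbb R)$ is concave. For some $\delta>0$ and $u_{max}\ge\overline u$, we have $v(u_{max})=0$ and $v'\le-\delta$ on $[0,u_{max}]$.

**(η)** $\eta\ge0$ has unit integral and vanishes on $(0,\infty)$. On $(-\infty,0]$ it is Lipschitz and satisfies $\eta\le C_\eta\eta'$ a.e.

**(J)** $u_d\in BV([0,1])$, and $\Phi\in C^2(\mathbb R)$ is strictly convex with $\Phi(0)=\Phi'(0)=0$.

We take $H<\underline u/(2C_\eta L)$, and $H\to0$ may be understood along a sequence. Functions of locally bounded variation are taken right-continuous, and $D$ denotes their distributional derivative. The constants $c,C>0$ do not depend on $H$. The set $\mathcal U_{ad}$ is convex, stable under maxima and minima, and compact in $L^1_{loc}$. Convergence in $\mathcal U_{ad}$ implies pointwise convergence at the continuity points of the limit.

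**Theorem 2.1** ([4, 15], [5, Theorem 3], [12, Theorem 3.2]).

1. *For $u_o\in L^\infty(\mathbb R;[0,u_{max}])$, problem (1.1) has a unique bounded weak solution. It stays between the essential bounds of $u_o$, and it is the push-forward of $u_o$ by the flow of the Lipschitz field $v(w_H)$, where $w_H=u_H*\eta_H$.*
2. *If $u_o\in\mathcal U_{ad}$, then $u_H(t)\in\mathcal U_{ad}$ for all $t$, and $u_H(t)$ depends continuously on $u_o$ in $L^1_{loc}$.*
3. *If $u_o^H\to u_o$ in $\mathcal U_{ad}$ as $H\to0$, the corresponding solutions converge in $C^0([0,T];L^1_{loc})$ to the entropy solution of (1.2).*

In [5, 12] the data also have finite total variation on $\mathbb R$. To remove this condition, extend $u_o|_{[-n,n]}$ by constants. The solutions take values in the compact set $\mathcal U_{ad}$ and are equicontinuous in time, so by uniqueness they converge to $u_H$. The same compactness gives the continuity in 2. It also gives 3, since a weak solution of (1.2) with values in $\mathcal U_{ad}$ satisfies Oleĭnik's condition.

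Let $N_o(\xi)=\int_0^\xi u_o$. The *potential* $N_H$ of $u_H$ is defined by
$$\partial_xN_H=u_H,\qquad \partial_tN_H=-u_Hv(w_H),\qquad N_H(0)=N_o.$$
It is constant along the characteristics of $v(w_H)$. The potential $N$ of $u$ is defined in the same way. In case 3 above, $N_H\to N$ locally uniformly.

Redefine $f$ outside $[0,u_{max}]$ so that $-C\le f''\le-2\delta$ on $\mathbb R$, and put $f^*(s)=\max_r(f(r)-rs)$. The Hopf–Lax formula [11, §3.3–3.4] says that
$$\mathcal D(x,\xi):=N(T,x)-N_o(\xi)+Tf^*\Big(\frac{x-\xi}T\Big)\ge0,\tag{2.1}$$
and that $\Xi(x):=\{\xi:\mathcal D(x,\xi)=0\}$ is nonempty and compact. Let $\xi_-(x)$ and $\xi_+(x)$ be its minimum and maximum. We write $u_T=u(T,\cdot)$ and
$$\Lambda(r)=r-LTf'(r),\qquad \mathcal A=\{u:\ \underline u\le u\le\overline u,\ \ x\mapsto\Lambda(u(x))+Lx\text{ is nondecreasing}\}.$$

**Lemma 2.2.** *Let $u_o\in\mathcal U_{ad}$.*

1. *If $\xi\in\Xi(x)$, then $u_o$ is continuous at $\xi$ and $x=\xi+Tf'(u_o(\xi))$. In particular $u_o$ is strictly increasing on $\Xi(x)$.*
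2. *The intervals $[\xi_-(x),\xi_+(x)]$ partition $\mathbb R$. The map $Y$ that equals $x$ on each of them is nondecreasing and Lipschitz.*
3. *$u_T(x\pm)=u_o(\xi_\pm(x))$, and $u_T\in\mathcal A$.*

The nondegenerate intervals in 2 are called *funnels*. They correspond to the jumps of $u_T$.

*Proof.* At a minimum point of $\mathcal D(x,\cdot)$ we have $u_o(\xi+)\le(f')^{-1}(\frac{x-\xi}T)\le u_o(\xi-)$. Since $u_o$ has only upward jumps, 1 follows.

The map $\Xi$ is monotone because $f^*$ is strictly convex. It has closed graph, and by 1 its values are disjoint and lie at bounded distance from $x$. This gives the partition. By 1 and the one-sided bound on $u_o$, the map $Y$ has Lipschitz constant at most $1+LT\max|f''|$.

The first claim in 3 is the Lax–Oleĭnik formula. The second follows from
$$\Lambda(u_o(\xi))+Lx=u_o(\xi)+L\xi\qquad\text{for }\xi\in\Xi(x).\tag{2.2}$$
∎

## 3 Optimality conditions in the nonlocal-to-local limit

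Kernels, controls and targets may all be discontinuous, so we define stationarity without assuming that $\mathcal G_H$ is differentiable.

**Definition 3.1.** A *direction* at $u_o\in\mathcal U_{ad}$ is a compactly supported function $z$ with $u_o+z\in\mathcal U_{ad}$. Its primitive is $Z(\xi)=\int_{-\infty}^\xi z$. The control $u_o$ is *$\varepsilon$-stationary* for $\mathcal G_H$ if, for every direction,
$$\limsup_{\tau\to0^+}\frac{\mathcal G_H(u_o+\tau z)-\mathcal G_H(u_o)}\tau\ge-\varepsilon\|z\|_{L^1}.$$
It is *stationary* if this holds with $\varepsilon=0$.

Local minimizers are stationary, and global minimizers exist by compactness.

We shall use two observations. First, let $u_H^\tau$ solve (1.1) with datum $u_o+\tau z$, and let $N_H^\tau$ be its potential with initial value $N_o+\tau Z$. Put $Q_H^\tau=(N_H^\tau-N_H)/\tau$. An integration by parts gives
$$\frac{\mathcal G_H(u_o+\tau z)-\mathcal G_H(u_o)}\tau=-\int Q_H^\tau(T,x)\,Dp_H^\tau(dx),\tag{3.1}$$
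where
$$p_H^\tau=\chi_{[0,1)}\int_0^1\Phi'\big((1-\sigma)u_H(T)+\sigma u_H^\tau(T)-u_d\big)\,d\sigma .$$
By Theorem 2.1, $\mathrm{TV}(p_H^\tau)\le C_0$ with $C_0$ independent of $H,\tau,u_o,z$.

Second, directions can be transferred along a convergent sequence $u_o^H\to u_o$. Let $z$ be a direction at $u_o$. Choose a compactly supported $L$-Lipschitz function $0\le\varphi\le\overline u-\underline u$ that equals $\overline u-\underline u$ on the support of $z$. Define $z^H$ by
$$u_o^H+z^H=\min\Big\{\max\big\{u_o+z,\ \min(u_o^H,\overline u-\varphi)\big\},\ \max(u_o^H,\underline u+\varphi)\Big\}.\tag{3.2}$$
Then $z^H$ is a direction at $u_o^H$, it vanishes where $\varphi$ does, and $z^H\to z$ in $L^1$.

**Lemma 3.2 (Limit of the sensitivities).** *Let $u_o^H\to u_o$ in $\mathcal U_{ad}$, and let $z^H$ be directions at $u_o^H$ whose primitives converge uniformly to $Z$. There are $\tau_H>0$ such that, whenever $0<\tau=\tau(H)\le\tau_H$ and $x_H\to x$,*
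$$\min_{\Xi(x)}Z\le\liminf_{H\to0}Q_H^\tau(T,x_H)\le\limsup_{H\to0}Q_H^\tau(T,x_H)\le\max_{\Xi(x)}Z .$$
*Moreover, $|Q_H^\tau|\le\|Z^H\|_\infty$ for all $\tau\in(0,1]$.*

*Proof.* We drop the index $H$ from the solutions. Let $\mu(dy)=\eta_H'(-y)\,dy$ on $y>0$, and $\Delta_y\varphi(x)=\varphi(x+y)-\varphi(x)$. Then $\partial_x(\varphi*\eta_H)=\int\Delta_y\varphi\,d\mu$. By (η), the kernel decays exponentially and
$$|\mu|=\frac{\eta(0)}H,\qquad\int y\,d\mu=1,\qquad\int y^2d\mu\le CH,\qquad\eta_H(-y)\,dy\le C_\eta H\,\mu(dy).\tag{3.3}$$

**Step 1: comparison.** Let a dot denote differentiation along the characteristics of $v(w)$. Subtracting the equations for $N^\tau$ and $N$ gives $\mathcal LQ^\tau=0$, where
$$\mathcal L\varphi=\dot\varphi-b\int\Delta_y\varphi\,d\mu,\qquad b=-u^\tau\int_0^1v'\big(w+\sigma(w^\tau-w)\big)\,d\sigma\ge\delta\underline u .$$
Suppose that $\varphi$ is bounded above and absolutely continuous along a.e. characteristic, with $\mathcal L\varphi\le0$ and $\varphi(0)\le0$. Then $\dot\varphi+b|\mu|\varphi\le b|\mu|\,\|\varphi^+(t)\|_\infty$, so $\varphi\le0$ by Gronwall's lemma. In particular $|Q^\tau|\le\|Z^H\|_\infty$.

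**Step 2: the coefficient $b$.** Fix $H$ and let $\tau\to0$. By Step 1, $N^\tau\to N$ uniformly. Hence the convolution of $u^\tau-u$ with any integrable kernel tends to zero uniformly. This applies to $w$ and to $\tilde w=\int u(t,x+y)\,d\mu$, both of which are uniformly continuous in $x$. The backward characteristics therefore converge uniformly as well. Along them,
$$\frac{d}{dt}\frac1u=|v'(w)|\Big(|\mu|-\frac{\tilde w}u\Big),\qquad|v'(w)|\,\tilde w\ge\frac cH .$$
By Duhamel's formula, $\|u^\tau(t)-u(t)\|_\infty\le Ce^{-ct/H}+o(1)$, uniformly in $t$. With $b_0=-uv'(w)$, we can thus choose $\tau_H$ so that
$$\|(b-b_0)(t)\|_\infty\le Ce^{-ct/H}+H\qquad\text{for }\tau\le\tau_H.\tag{3.4}$$

**Step 3: a barrier.** Let $T'=T+\sqrt H$ and $q(t,\xi)=(T'-t)f^*\big(\frac{x_H-\xi}{T'-t}\big)$. With $r=\partial_\xi q$ we have $\partial_tq+f(r)=0$ and $0\le\partial_\xi^2q\le C/\sqrt H$. Also $\mathcal LN=-bw$. Put $\beta=b-b_0+(w-u)v'(w)$. By (3.3),
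$$\mathcal L(q-N)\ge f(w)+f'(w)(r-w)-f(r)+\beta(w-r)-C\sqrt H\ge-\frac{\beta^2}{4\delta}-C\sqrt H .$$
Next, $\dot u=b_0\int\Delta_yu\,d\mu$, so that
$$\mathcal L(u^2)=2u(b_0-b)\int\Delta_yu\,d\mu-b\int(\Delta_yu)^2d\mu .$$
Jensen's inequality and (3.3) give $(w-u)^2\le C_\eta H\int(\Delta_yu)^2d\mu$. By Young's inequality,
$$H\mathcal L(u^2)\le-c(w-u)^2+C(b-b_0)^2 .$$
For suitable constants $C_1,C_2$, the function
$$W=q-N+N(T,x_H)-C_1Hu^2+C_2\int_0^t\big(\sqrt H+\|(b-b_0)(t')\|_\infty^2\big)\,dt'$$
therefore satisfies $\mathcal LW\ge0$.

By (3.4), $W(T,x_H)\to0$. Moreover $W(0,\cdot)\to\mathcal D(x,\cdot)$ locally uniformly, with quadratic growth at infinity uniformly in $H$. Given $\epsilon>0$, there is thus $A>0$ such that $Z^H\le\max_{\Xi(x)}Z+\epsilon+AW(0,\cdot)$ for small $H$. Step 1 gives
$$Q^\tau(T,x_H)\le\max_{\Xi(x)}Z+\epsilon+o(1).$$
The same argument applies to $-Q^\tau$. ∎

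We now formulate the optimality condition that survives in the limit. Given $u_o$, set
$$p=\chi_{[0,1)}\Phi'(u_T-u_d),\qquad\Sigma=\{(x,\xi):x\in[0,1],\ \xi\in\Xi(x)\}.$$
The set $\Sigma$ is compact.

**Definition 3.3.** A *multiplier* for $u_o$ is a finite signed measure $\gamma$ on $\Sigma$, with first marginal $-Dp$, such that $\int Z(\xi)\,d\gamma\ge0$ for every direction $z$ at $u_o$. The associated *gradient* is $p_o(\xi)=\gamma(\{(x,\xi'):\xi'>\xi\})$.

**Proposition 3.4 (Existence of multipliers).** *If $u_o^H$ is $\varepsilon_H$-stationary for $\mathcal G_H$, $\varepsilon_H\to0$ and $u_o^H\to u_o$, then $u_o$ has a multiplier.*

*Proof.* Let $\mathcal M$ be the set of signed measures on $\Sigma$ with first marginal $-Dp$ and total variation at most $C_0$. It is convex and weakly-$*$ compact.

Fix a direction $z$ at $u_o$ and define $z^H$ by (3.2). Choose $\tau\le\min(\tau_H,H)$ such that the quotient (3.1), for $u_o^H$ and $z^H$, is at least $-C\varepsilon_H-H$. By Theorem 2.1, $p_H^\tau\to p$ in $L^1$. Along a subsequence, the positive and negative parts of $-Dp_H^\tau$ converge weakly to measures $\nu^\pm$ with $\nu^+-\nu^-=-Dp$.

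The function $x\mapsto\max_{\Xi(x)}Z$ is upper semicontinuous. By Lemma 3.2, each of its continuous majorants bounds $Q_H^\tau(T,\cdot)$ on $[0,1]$ up to $o(1)$. The same holds from below for the minimum. Hence
$$0\le\int\max_{\Xi(x)}Z\,d\nu^+-\int\min_{\Xi(x)}Z\,d\nu^-.$$
Lift $\nu^+$ and $\nu^-$ to $\Sigma$ along Borel selections of maximum and minimum points. Their difference is an element $\gamma_z\in\mathcal M$ with $\int Z\,d\gamma_z\ge0$.

The directions form a convex set and the pairing is bilinear. The minimax theorem [20] gives
$$\max_{\gamma\in\mathcal M}\inf_z\int Z\,d\gamma=\inf_z\max_{\gamma\in\mathcal M}\int Z\,d\gamma\ge0 .$$
∎

**Proposition 3.5.** *Let $u_o$ have a multiplier with gradient $p_o$. Then $p_o=0$ a.e. on every funnel, and*
$$\int_0^1\frac p{\Lambda'(u_T)}\big(\Lambda(\tilde u)-\Lambda(u_T)\big)\,dx\ge0\qquad\text{for all }\tilde u\in\mathcal A.\tag{3.5}$$

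*Proof.* By Fubini's theorem, $\int p_oz\ge0$ for all directions. By Lemma 2.2, $p_o=p\circ Y$ outside the funnels. Also, $p_o$ is constant on every interval that meets no $\Xi(x)$.

**Step 1: local conditions.** Let $S$ be the support of the nonnegative measure $Du_o+L\,d\xi$. We claim that, for $\xi_0\in S$,
$$\int_{\xi_0}^{\xi_1}p_o\le0\ \text{ if }\xi_1>\xi_0,\ \inf_{(\xi_0,\xi_1)}u_o>\underline u;\qquad\int_{\xi_1}^{\xi_0}p_o\ge0\ \text{ if }\xi_1<\xi_0,\ \sup_{(\xi_1,\xi_0)}u_o<\overline u.\tag{3.6}$$
If $u_o$ jumps at $\xi_0$, a small positive multiple of $\chi_{[\xi_1,\infty)}-\chi_{[\xi_0,\infty)}$ is a direction, and (3.6) follows. If $u_o$ is continuous at $\xi_0$, the strict bound persists near $\xi_0$. In that case we replace $\chi_{[\xi_0,\infty)}$ by the distribution function of the normalized restriction of $Du_o+L\,d\xi$ to $(\xi_0-\rho,\xi_0+\rho)$, and let $\rho\to0$.

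At Lebesgue points, (3.6) gives
$$p_o(\xi)\,(r-u_o(\xi))\ge0\qquad\text{for a.e. }\xi\in S\text{ and all }r\in[\underline u,\overline u].\tag{3.7}$$
Call *ramps* the components $(\alpha,\beta)$ of $\mathbb R\setminus S$. On a ramp $u_o'=-L$, so ramps are bounded. Applying (3.6) at both ends gives
$$P(\xi):=\int_\alpha^\xi p_o\le0\ \text{ on }[\alpha,\beta],\qquad P(\beta)=0.\tag{3.8}$$

**Step 2: funnels.** Consider the funnel of $x$. Since $u_o$ is strictly increasing on $\Xi(x)$, each ramp contains at most one point of $\Xi(x)$. Also $\underline u<u_o<\overline u$ on $\Xi(x)$, except at two points at most. By (3.7), $p_o=0$ a.e. on $\Xi(x)$.

Let $(\alpha,\beta)$ be a component of the rest of the funnel, so that $p_o$ is constant on it. Choose $r\in(u_o(\alpha),u_o(\beta))$ and set $\xi_0=\inf\{\xi>\alpha:u_o(\xi)>r\}$. Since $u_o$ is continuous at $\alpha$ and $\beta$, we have $\xi_0\in(\alpha,\beta)$. The point $\xi_0$ cannot lie on a ramp, and $u_o(\xi_0-)\le r\le u_o(\xi_0+)$. Both inequalities in (3.6) then apply for $\xi_1$ near $\xi_0$, so the constant is zero.

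**Step 3: passage to time $T$.** Since $Y'=0$ inside the funnels, the substitution $x=Y(\xi)$ turns the integral in (3.5) into
$$\int p_o\,\phi\,\frac{Y'}{\Lambda'(u_o)}\,d\xi,\qquad\phi=\Lambda(\tilde u\circ Y)-\Lambda(u_o).$$
On $S$ the integrand is nonnegative, by (3.7) and because $\Lambda$ is increasing.

A ramp cannot contain a whole funnel. Hence the part $I$ of the ramp outside the funnels is an interval, possibly empty. On $I$ we have $Y'=\Lambda'(u_o)$ by Lemma 2.2. By (2.2), $\phi=\Lambda(\tilde u\circ Y)+LY-\text{const}$ is nondecreasing there. By Step 2 and (3.8), $P$ vanishes at both ends of $I$. The ramp therefore contributes $\int_Ip_o\phi=-\int_IP\,D\phi\ge0$. ∎

**Theorem 3.6 (Characterization of minimizers).** *Assume (v), (η), (J), and either*

**(A)** *$v$ is affine, or*

**(R)** *$u_d$ is reachable, that is, $\min_{\mathcal U_{ad}}\mathcal G=0$.*

*Then $u_o\in\mathcal U_{ad}$ is a global minimizer of $\mathcal G$ if and only if there are $H_n\to0^+$, $\varepsilon_n\to0$ and $\varepsilon_n$-stationary points of $\mathcal G_{H_n}$ that converge to $u_o$ in $L^1_{loc}$. In case (A), the final state of such a control minimizes $\mathcal J$ over $\mathcal A$.*

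*Proof.* Let $u_o$ be such a limit. By Propositions 3.4 and 3.5, it satisfies (3.5).

In case (A), $\Lambda$ is affine and (3.5) reads $\int p\,(\tilde u-u_T)\ge0$. By convexity, $u_T$ minimizes $\mathcal J$ over $\mathcal A$, which contains all final states.

In case (R), take $\tilde u\in\mathcal A$ equal to $u_d$ on $(0,1)$. The integrand in (3.5) is negative wherever $u_T\ne u_d$, so $\mathcal G(u_o)=0$.

Conversely, let $u_o$ minimize $\mathcal G$. By Theorem 2.1 and compactness, $\mathcal G_H\to\mathcal G$ uniformly on $\mathcal U_{ad}$. Hence $\varepsilon_H^2:=\mathcal G_H(u_o)-\min\mathcal G_H+H\to0$. Apply Ekeland's principle [8] with the complete metric $\mathrm{dist}(u,\tilde u)=\int|u-\tilde u|e^{-|\xi|}d\xi$. It gives $u_o^H$ with $\mathrm{dist}(u_o^H,u_o)\le\varepsilon_H$ and
$$\mathcal G_H\ge\mathcal G_H(u_o^H)-\varepsilon_H\,\mathrm{dist}(\cdot,u_o^H)\quad\text{on }\mathcal U_{ad}.$$
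This control is $\varepsilon_H$-stationary. ∎

## 4 Selection of the minimizer in the nonlocal-to-local limit

Throughout this section we assume

**(E)** $v(r)=1-r$ and $\eta(x)=e^x\chi_{(-\infty,0]}(x)$.

### 4.1 The Hopf–Cole formula

We denote by $I_0,I_1$ the modified Bessel functions.

**Theorem 4.1 (Exact solution).** *Assume (E). Let $H>0$ be arbitrary, and let $u_o\in L^\infty(\mathbb R;[0,1])$ have positive essential infimum. Then $N_H(t,x)$ is the unique number $m$ such that*
$$\frac1H\int_{\{N_o(\xi)>m\}}I_0\Big(\frac2H\sqrt{t\,(N_o(\xi)-m)}\Big)\,e^{(x-t-\xi)/H}\,d\xi=1.\tag{4.1}$$

*Proof.* Let $X(t,\cdot)$ be the inverse of $N_H(t,\cdot)$. Then $\partial_mX\ge1$ and $\partial_tX=1-w_H(t,X)$. A change of variables gives
$$w_H(t,X(t,m))=\frac1H\int_m^\infty e^{(X(t,m)-X(t,m'))/H}\,dm'.$$
Therefore $\psi=e^{(t-X)/H}$ solves the *linear* equation
$$\partial_t\psi(t,m)=\frac1{H^2}\int_m^\infty\psi(t,m')\,dm'.$$
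For bounded $t$ and $m\ge m_0$ we have $\psi\le C'e^{-m/H}$ for some $C'$. Iterating the equation $j$ times thus leaves a remainder of at most $C'e^{-m/H}(t/H)^j/j!$. We obtain
$$\psi(t,m)=\psi(0,m)+\int_0^\infty\sum_{j\ge1}\frac{t^js^{j-1}}{H^{2j}\,j!\,(j-1)!}\ \psi(0,m+s)\,ds .$$
The series is the $s$-derivative of $I_0(2\sqrt{ts}/H)$. Integrating by parts and substituting $m+s=N_o(\xi)$ gives (4.1). The left side of (4.1) is strictly decreasing in $m$, whence the uniqueness. ∎

Put $K(s)=I_0(2\sqrt{Ts}/H)$ and $k=K'$. Thus $k(s)=2TH^{-2}I_1(y)/y$ with $y=2\sqrt{Ts}/H$, and $k(0)=T/H^2$. We have $2I_1(y)/y\le e^y$. Also, $I_j(y)=e^y(2\pi y)^{-1/2}(1+O(1/y))$ as $y\to\infty$ in a complex sector around the positive axis [19, §10.40]. Consequently,
$$k(s)\le TH^{-2}e^{2\sqrt{Ts}/H},\qquad\Big|\frac{K(s)}{Hk(s)}-\sqrt{\frac sT}\Big|\le CH,\qquad H\log k(s)\to2\sqrt{Ts}.\tag{4.2}$$
The convergence is locally uniform on $[0,\infty)$. By Cauchy's estimates, it holds with all derivatives locally uniformly on $(0,\infty)$.

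From now on $u_o^H\to u_o$ in $\mathcal U_{ad}$. Set $s_H(x,\xi)=N_o^H(\xi)-N_H(T,x)$, and let $\zeta_H(x)$ be the zero of $s_H(x,\cdot)$. Formula (4.1) becomes
$$He^{-\zeta_H/H}+\int_{\zeta_H}^\infty\big(K(s_H)-1\big)e^{-\xi/H}d\xi=He^{(T-x)/H}.\tag{4.3}$$
We introduce a probability density in $\xi$ and a boundary weight:
$$\pi_H(x,\xi)=\frac{k(s_H(x,\xi))\,e^{-\xi/H}\,\chi_{\{\xi\ge\zeta_H(x)\}}}{\int_{\zeta_H(x)}^\infty k(s_H(x,\xi'))\,e^{-\xi'/H}d\xi'},\qquad\kappa_H(x)=\frac{H^2}T\,\pi_H(x,\zeta_H(x)).$$
For the limit, set
$$s(x,\xi)=N_o(\xi)-N(T,x),\qquad r(x,\xi)=\frac{\xi-x+T}{2T}.$$
Then (2.1) reads $s\le Tr^2$, with equality exactly on $\Xi(x)$. On $\Xi(x)$ we also have $r=u_o$.

**Lemma 4.2.** *Let $x_H\to x$.*

1. *For every neighbourhood $O$ of $\Xi(x)$, $\int_{\mathbb R\setminus O}(1+|\xi|)\pi_H(x_H,\xi)\,d\xi\le e^{-c/H}$ for small $H$. Moreover $\kappa_H(x_H)\to0$.*
2. *$u_H(T,x_H)-\int r(x,\xi)\,\pi_H(x_H,\xi)\,d\xi\to0$.*
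3. *If $\xi_H$ and $\xi_H'$ converge to the same interior point $\bar\xi$ of the funnel of $x_*$, and $x\ne x_*$, then $\pi_H(x_H,\xi_H)/\pi_H(x_*,\xi_H')\to0$.*

*Proof.* From $s(x,x-T+2T\underline u)\le T\underline u^2$ and $\partial_\xi s\ge\underline u$ we get $s(x,x-T)<0$. Hence $r>0$ wherever $s\ge0$. On that set,
$$\mathcal I(x,\xi)=2Tr(x,\xi)-2\sqrt{Ts(x,\xi)}$$
is nonnegative and vanishes exactly on $\Xi(x)$, where $s>0$.

By (4.2), the function $k(s_H)e^{(x_H-T-\xi)/H}$ has exponential rate $-\mathcal I$ on bounded sets. For large $\xi$ it is at most $CH^{-2}e^{-\xi/(2H)}$. Its integral is therefore $e^{o(1)/H}$, and
$$-H\log\pi_H(x_H,\xi_H)\to\mathcal I(x,\xi)\qquad\text{whenever }\zeta_H(x_H)\le\xi_H\to\xi.\tag{4.4}$$
Together with the tail bound, this proves 1.

Differentiating (4.3) in $x$ gives, a.e.,
$$u_H(T,\cdot)\Big(1+\frac{\kappa_H}{u_o^H(\zeta_H)}\Big)=\int\frac{K(s_H)}{Hk(s_H)}\,\pi_H\,d\xi .$$
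Since $\sqrt{s/T}=r$ on $\Xi(x)$, claim 2 follows from 1, (4.2) and right-continuity.

For a.e. $x$ with $s(x,\bar\xi)>0$,
$$\partial_x\mathcal I(x,\bar\xi)=-1+u_T(x)\sqrt{\frac T{s(x,\bar\xi)}}=-1+\sqrt{\frac{s(x,\xi_+(x))}{s(x,\bar\xi)}} .$$
This is negative for $x<x_*$ and positive for $x>x_*$. So $x_*$ is the unique minimum point of $\mathcal I(\cdot,\bar\xi)$, and 3 follows from (4.4). ∎

Let $p_H=\chi_{[0,1)}\Phi'(u_H(T)-u_d)$, and define
$$F_H(\xi)=-\int\pi_H(x,\xi)\,Dp_H(dx),\qquad p_{o,H}(\xi)=\int_\xi^\infty F_H,\qquad M_H(\xi)=\sup_{x\in[0,1]}\pi_H(x,\xi).$$

**Lemma 4.3 (Nonlocal optimality condition).** *If $u_o^H$ is stationary for $\mathcal G_H$, then every direction $z$ at $u_o^H$ satisfies*
$$\int ZF_H\,d\xi\ge-C\sup_{x\in[0,1]}\kappa_H(x)\big(|Z(\zeta_H(x))|+|\hat Z(x)|\big),\qquad\hat Z(x):=\int Z(\xi)\pi_H(x,\xi)\,d\xi.\tag{4.5}$$

*Proof.* Fix $H$ and write $Q=Q_H^\tau(T,x)$, which is bounded by Lemma 3.2. The perturbation $\tau z$ changes $s_H$ by $\tau(Z(\xi)-Q)$. It changes $\zeta_H$ by $\tau\omega\,(Q-Z(\zeta_H))$ for some $\omega\in(0,1/\underline u]$.

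The function $(K(s)-1)\chi_{\{s>0\}}$ is locally Lipschitz and smooth away from $0$, and the set where $|s_H|\le C\tau$ has measure $O(\tau)$. Subtracting the two versions of (4.3) and normalizing therefore gives
$$\omega\kappa_H\,(Z(\zeta_H)-Q)+\hat Z-Q=O(\tau),$$
uniformly on $[0,1]$. Hence
$$|Q-\hat Z|\le\underline u^{-1}\kappa_H\,|Z(\zeta_H)-\hat Z|+O(\tau).$$
Insert this in (3.1). As $\tau\to0$, the measures $Dp_H^\tau$ have mass at most $C_0$ and converge weakly to $Dp_H$. Since $\hat Z$ is continuous and $-\int\hat Z\,Dp_H=\int ZF_H$, we obtain (4.5). ∎

### 4.2 The selected control

Under (E), the set $\mathcal A$ consists of the functions with values in $[\underline u,\overline u]$ and slope at least $-L/(1+2LT)$. It is convex and compact. The minimizers of $\mathcal J$ over $\mathcal A$ thus have a common restriction $u^*$ to $(0,1)$.

At a jump $x_*\in(0,1)$ of $u^*$, with $u_\pm=u^*(x_*\pm)$, we have
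$$u_d(x_*-)\le u_-<u_+\le u_d(x_*+).\tag{4.6}$$
Indeed, we may raise $u^*$ slightly on $[x_*-\rho,x_*)$, or lower it on $[x_*,x_*+\rho)$, and remain in $\mathcal A$. Letting $\rho\to0$ in the resulting first-order conditions gives (4.6).

The next lemma is the core of the argument. It determines the sign of $F_H$ inside a funnel, relative to the scale $M_H$, however small that scale may be.

**Lemma 4.4 (The shock layer).** *Assume that $u_T=u^*$ on $(0,1)$, and let $x_*\in(0,1)$ be a jump point with funnel $[\xi_-,\xi_+]$. If $\xi_H\to\bar\xi\in(\xi_-,\xi_+)$ and $p_{o,H}(\xi_H)\to0$, then*
$$\liminf_{H\to0}\frac{F_H(\xi_H)}{M_H(\xi_H)}>0 .$$

*Proof.* We may pass to subsequences. Write
$$U=u_H(T,\cdot),\qquad g(x)=\frac{\pi_H(x,\xi_H)}{M_H(\xi_H)},\qquad\bar r=r(x_*,\bar\xi)\in(u_-,u_+).$$
Then $g\ge0$ and $\sup_{[0,1]}g=1$.

**Step 1: localization.** By Lemma 4.2, the functions $g$ and $\int_{\xi_H}^\infty\pi_H(\cdot,\xi)\,d\xi-\chi_{\{x>x_*\}}$ tend to zero uniformly on $[0,1]$ outside any neighbourhood of $x_*$. By a diagonal argument, there are $x_l<x_*<x_r$ tending to $x_*$ such that this remains true outside $(x_l,x_r)$, and such that $U(x_l)\to u_-$ and $U(x_r)\to u_+$. Put $B=(x_l,x_r]$. Since $U+Lx$ is nondecreasing and $u_d\in BV$,
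$$(Dp_H)^-(B\setminus\{x_*\})=o(1).\tag{4.7}$$

Fix a compact interval $O$ that contains the funnel in its interior and on which $s(x_*,\cdot)>0$. Let $\sigma_x$ be the measure $\pi_H(x,\xi)\,d\xi$ conditioned on $O$, and let $\theta(x)=\sigma_x(\{\xi>\xi_H\})$. For points $x$ tending to $x_*$, Lemma 4.2 shows that the conditioning factor tends to $1$ and that $\sigma_x$ concentrates on the funnel. It also gives $U(x)=\int r(x_*,\cdot)\,d\sigma_x+o(1)$. Hence, uniformly on $\bar B$,
$$u_-+(\bar r-u_-)\theta-o(1)\le U\le u_+-(u_+-\bar r)(1-\theta)+o(1).\tag{4.8}$$
Together with (4.6), this yields
$$p_H\ge-o(1)\ \text{ on }[x_l,x_*),\qquad p_H\le o(1)\ \text{ on }[x_*,x_r].\tag{4.9}$$

**Step 2: dependence of $\sigma_x$ on $x$.** For $\xi\in O$, let
$$\lambda(\xi)=\sqrt{T/s_H(x_*,\xi_H)}-\sqrt{T/s_H(x_*,\xi)},$$
which has the sign of $\xi-\xi_H$. Suppose $m-N_H(T,x_*)\to0$. Integrating $-H(\log k)''(s)=(1+o(1))\frac12\sqrt T\,s^{-3/2}$ gives
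$$H\,\partial_m\log\frac{k(N_o^H(\xi)-m)}{k(N_o^H(\xi_H)-m)}=(1+o(1))\,\lambda(\xi),$$
uniformly in $\xi\in O$. For $x,x'\to x_*$ it follows that
$$\frac{\sigma_{x'}(d\xi)}{g(x')}=(1+o(1))\,e^{(1+o(1))R\lambda(\xi)}\,\frac{\sigma_x(d\xi)}{g(x)},\qquad R=\frac{N_H(T,x')-N_H(T,x)}H.\tag{4.10}$$
The first factor on the right does not depend on $\xi$, and $R$ need not be bounded. In particular, $\theta$ is nondecreasing on $\bar B$. Both $\theta$ and $g$ are continuous there.

**Step 3: $\theta(x_*)$ stays away from $0$ and $1$.** Step 1 and an integration by parts give
$$p_{o,H}(\xi_H)=p_H(x_r)-\int_B\theta\,Dp_H+o(1)=\int_Bp_H\,d\theta+o(1).$$
Therefore
$$\int_Bp_H\,d\theta\to0.\tag{4.11}$$
By (4.6) and (4.8), $p_H\le-c$ at the points of $[x_*,x_r]$ where $\theta\le\frac12$. If $\theta(x_*)\to0$, then (4.9) gives $\int_Bp_H\,d\theta\le-c/2+o(1)$, contrary to (4.11). The case $\theta(x_*)\to1$ is excluded symmetrically.

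**Step 4: the edges of the layer.** Suppose that $x=x(H)\in\bar B$ and $U(x)\to u_-$. Then $\sigma_x$ converges to the Dirac mass at $\xi_-$, so $\theta(x)\to0$. Fix $R>0$, choose $x'$ accordingly, and integrate (4.10). Since $g(x')\le1$,
$$g(x)\le e^{R(1/\bar r-1/u_-)}+o(1).$$
As $R$ is arbitrary, $g(x)\to0$. In the same way, with $R<0$, the condition $U(x)\to u_+$ implies $\theta(x)\to1$ and $g(x)\to0$. Hence there is $\epsilon\in(0,u_+-u_-)$ such that, on $\bar B$ and for small $H$,
$$U\le u_-+\epsilon\ \Rightarrow\ \max(\theta,g)\le\tfrac14,\qquad U\ge u_+-\epsilon\ \Rightarrow\ \max(1-\theta,g)\le\tfrac14.\tag{4.12}$$

**Step 5: a tangent to $g$.** Since $\lambda$ changes sign at $\xi_H$, there are $\alpha,\beta>0$ such that
$$\nu=\big(\alpha\chi_{\{\xi<\xi_H\}}+\beta\chi_{\{\xi>\xi_H\}}\big)\frac{\sigma_{x_*}}{g(x_*)}$$
is a probability measure with $\int\lambda\,d\nu=0$. Put $h=\alpha(1-\theta)+\beta\theta$. Then $h(x_*)=g(x_*)\le1$, so $\alpha$ and $\beta$ are bounded by Step 3.

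We have $e^{ay}\ge y+(1+\log a)/a$ for all $a>0$ and $y\in\mathbb R$. By (4.10), uniformly on $\bar B$,
$$h=(1+o(1))\,g\int e^{(1+o(1))R\lambda}\,d\nu\ge(1-o(1))\,g .$$
Thus $E=h-g$ is continuous and uniformly bounded on $\bar B$, with
$$E\ge-o(1),\qquad E(x_*)=0.\tag{4.13}$$
Since $\sup_Bg=1$, we also have $\max(\alpha,\beta)\ge1-o(1)$.

**Step 6: the sign.** By Step 1,
$$\frac{F_H(\xi_H)}{M_H(\xi_H)}=\int_BE\,Dp_H-\int_Bh\,Dp_H+o(1).$$
Integrating by parts and using (4.9) and (4.11),
$$-\int_Bh\,Dp_H=\alpha\,p_H(x_l)-\beta\,p_H(x_r)+(\beta-\alpha)\int_Bp_H\,d\theta+o(1)\ge-o(1).$$
Suppose $\alpha\ge1-o(1)$. The case $\beta\ge1-o(1)$ is symmetric and uses the right edge. Let $x^\circ=\inf\{x>x_l:U(x)\ge u_-+\epsilon\}$. By (4.12) and continuity, $E\ge\frac13$ on $[x_l,x^\circ]$. In particular $x^\circ<x_*$. By (4.7) and (4.13),
$$\int_BE\,Dp_H\ge\tfrac13\big(p_H(x^\circ)-p_H(x_l)\big)-o(1).$$
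The lower limit of the right side is at least
$$\tfrac13\big[\Phi'(u_-+\epsilon-u_d(x_*-))-\Phi'(u_--u_d(x_*-))\big],$$
which is positive by strict convexity. ∎

We can now describe the limit. The domain of dependence of the observation window is
$$\Omega=\big(2Tu^*(0+)-T,\ \ 1+2Tu^*(1-)-T\big).$$
It is partitioned by the intervals with endpoints $\xi_\pm=x-T+2Tu^*(x\pm)$, for $x\in(0,1)$. If $u^*$ is continuous at $x$, set $u_o^\sharp(\xi_\pm)=u^*(x)$. If $u^*$ jumps from $u_-$ to $u_+$ at $x$, set
$$u_o^\sharp(\xi)=\begin{cases}\max\{\underline u,\ u_--L(\xi-\xi_-)\},&\xi_-\le\xi<\hat\xi,\\[2pt]\min\{\overline u,\ u_++L(\xi_+-\xi)\},&\hat\xi\le\xi\le\xi_+.\end{cases}\tag{4.14}$$
Here $\hat\xi$ is the point for which the mean of $u_o^\sharp$ over $[\xi_-,\xi_+]$ equals $(u_-+u_+)/2$. It exists and is unique, because this mean decreases strictly with $\hat\xi$, from at least $u_+$ to at most $u_-$.

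**Theorem 4.5 (Selection of the minimizer).** *Assume (E) and (J). For each small $H>0$, let $u_o^H\in\mathcal U_{ad}$ be any stationary point of $\mathcal G_H$, for instance a local or global minimizer. Then, as $H\to0^+$,*
$$u_o^H\to u_o^\sharp\ \text{ in }L^1(\Omega),\qquad u_H(T)\to u^*\ \text{ in }L^1(0,1),\qquad\mathcal G_H(u_o^H)\to\min_{\mathcal U_{ad}}\mathcal G .$$

By Theorem 3.6 and Lemma 2.2, all minimizers of $\mathcal G$ agree on $\Omega$ outside the funnels, and they have the same mass in each funnel in $\Omega$. In such a funnel, the constraints and (2.1) give
$$\int_{\xi_-}^\xi u_o^\sharp\ \le\ \int_{\xi_-}^\xi u_o\ \le\ \int_{\xi_-}^\xi r(x,\xi')\,d\xi'.$$
The upper bound is attained by the compression wave of the backward entropy solution. The nonlocal limit always chooses the lower bound. Theorem 3.6 also shows that stationarity cannot be relaxed to $\varepsilon_H$-stationarity with an arbitrary $\varepsilon_H\to0$.

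*Proof.* By compactness, it suffices to consider a sequence $u_o^H\to u_o$ and to identify the limit. By Theorem 3.6, $u_o$ minimizes $\mathcal G$ and $u_T=u^*$ on $(0,1)$. This gives the last two claims, and $u_o=u_o^\sharp$ on $\Omega$ outside the funnels.

Fix a jump $x_*\in(0,1)$ and continuity points $a<b$ of $u_o$ in the interior of its funnel.

**Step 1: the gradient vanishes weakly in the funnel.** By Lemma 4.2, the measures $-Dp_H(dx)\,\pi_H(x,\xi)\,d\xi$ are tight. Along a subsequence they converge to a measure $\gamma$ on $\Sigma$ with first marginal $-Dp$. Apply (4.5) to the directions (3.2). Since $\sup_{[0,1]}\kappa_H\to0$, the limit $\gamma$ is a multiplier. The functions $p_{o,H}$ converge weakly-$*$ to its gradient, which vanishes a.e. on the funnel by Proposition 3.5.

**Step 2: $F_H$ is positive on $[a,b]$.** Choose $\xi_-<a'<a$ and $b<b'<\xi_+$. By Lemma 4.4 and an argument by contradiction, there is $c_0>0$ such that, for small $H$,
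$$\xi\in[a',b'],\ \ |p_{o,H}(\xi)|\le c_0\quad\Longrightarrow\quad F_H(\xi)\ge c_0M_H(\xi).$$
Since $p_{o,H}'=-F_H$, the truncation of $p_{o,H}$ at the levels $\pm c_0$ is nonincreasing on $[a',b']$. If $p_{o,H}>c_0$ somewhere in $[a,b]$, then $p_{o,H}\ge c_0$ on $[a',a]$. If $p_{o,H}<-c_0$ somewhere in $[a,b]$, then $p_{o,H}\le-c_0$ on $[b,b']$. Step 1 excludes both cases for small $H$. Hence
$$F_H\ge c_0M_H\qquad\text{on }[a,b].\tag{4.15}$$

**Step 3: a descent direction.** On $[a,b]$ we have $\ell_-^H\le u_o^H\le\ell_+^H$, where
$$\ell_-^H(\xi)=\max\{\underline u,\,u_o^H(a)-L(\xi-a)\},\qquad\ell_+^H(\xi)=\min\{\overline u,\,u_o^H(b)+L(b-\xi)\}.$$
Replace $u_o^H$ on $[a,b)$ by $\ell_-^H$ to the left of a switching point and by $\ell_+^H$ to its right. Choose the switching point so that the mass is preserved. The result belongs to $\mathcal U_{ad}$. The corresponding direction has primitive
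$$Z^H(\xi)=-\min\Big\{\int_a^\xi(u_o^H-\ell_-^H),\ \int_\xi^b(\ell_+^H-u_o^H)\Big\}\,\chi_{[a,b]}(\xi)\le0 .$$
The function $|Z^H|$ is $1$-Lipschitz, first nondecreasing and then nonincreasing. Moreover $Z^H$ converges uniformly to the function $Z$ built in the same way from $u_o$.

Suppose that $Z\not\equiv0$, and put $m_H=\int|Z^H|M_H\,d\xi>0$. By (4.15), the left side of (4.5) is at most $-c_0m_H$. We show that the right side is $o(m_H)$. Since $|\hat Z^H|\le m_H$ and $\sup_{[0,1]}\kappa_H\to0$, only the term with $Z^H(\zeta_H)$ needs attention.

Let $x\in[0,1]$ with $\zeta=\zeta_H(x)\in[a,b]$. There is an interval of length $H$, with $\zeta$ as an endpoint, on which $|Z^H|\ge\frac12|Z^H(\zeta)|$. If $|Z^H(\zeta)|\ge2H$, this follows from the Lipschitz bound. Otherwise we move from $\zeta$ toward a maximum point of $|Z^H|$. That point lies at distance greater than $H$, because $\max|Z^H|\ge c$.

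On this interval, $\pi_H(x,\zeta)\le\pi_H(x_*,\xi)\le M_H(\xi)$ for small $H$, uniformly in $x$. Indeed, any limit point $(\bar x,\bar\xi)$ of $(x,\zeta)$ has $s(\bar x,\bar\xi)=0<s(x_*,\bar\xi)$. Hence $\bar x\ne x_*$, and part 3 of Lemma 4.2 applies. It follows that
$$\kappa_H(x)\,|Z^H(\zeta)|=\frac{H^2}T\,\pi_H(x,\zeta)\,|Z^H(\zeta)|\le\frac{2H}T\,m_H .$$
So (4.5) gives $-c_0m_H\ge-o(m_H)$, which is impossible. Therefore $Z\equiv0$.

**Step 4: identification.** The identity $Z\equiv0$ means that, on $(a,b)$, the control $u_o$ equals $\ell_-$ up to some point and $\ell_+$ after it. Let $a\downarrow\xi_-$ and $b\uparrow\xi_+$ through continuity points. Since $u_o$ is continuous at $\xi_\pm$ with values $u_\pm$, it has the form (4.14) for some switching point. Finally,
$$\int_{\xi_-}^{\xi_+}u_o=s(x_*,\xi_+)-s(x_*,\xi_-)=T(u_+^2-u_-^2)=(\xi_+-\xi_-)\,\frac{u_-+u_+}2 ,$$
so that point is $\hat\xi$. Thus $u_o=u_o^\sharp$ a.e. on every funnel in $\Omega$. ∎

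## 5 Conclusion

For final-time tracking over $\mathcal U_{ad}$, with an affine speed or a reachable target, the first-order conditions of the nonlocal problems characterize in the limit the global minimizers of the local one (Theorem 3.6). For the Greenshields speed and the exponential kernel, the nonlocal equation is exactly solvable (Theorem 4.1). In that case its stationary controls have a single explicit limit on the domain of dependence of the observation window (Theorem 4.5). This limit is obtained by solving a convex problem for $u^*$ and applying (4.14).

The selection principle is proved only under (E), because Lemmas 4.2–4.4 use the exact solution. We do not know whether the same control is selected for other speeds and kernels. Distributed observation, total variation constraints and rates of convergence are not treated here.
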